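# Which Moves Between Equivalence Classes of Bayesian-Network Structures Can Be Scored Locally?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Search among equivalence classes of Bayesian-network structures is practical because the usual operators can be scored from a few local terms of a decomposable, score-equivalent criterion. In this paper, we ask which other moves have this property. We describe two kinds of operator, each scored with two terms, and show that every move whose change in score is determined by $k$ terms is a sequence of at most $5k$ of them. Neither kind can be omitted. The number of terms that a move requires can be approximated within a factor of three by solving an assignment problem. When nodes have at most $d$ parents, we show that every $k$-term move is a sequence of $O(kd)$ of the operators of Chickering (2002a), and that this order is optimal. Finally, we show that if a change in score is any linear combination of the scores of $k$ edge insertions, then $8k^2$ insertions and deletions suffice, regardless of the size or density of the networks.

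## 1. Introduction

A search algorithm that learns a Bayesian-network structure spends most of its effort comparing the current structure with its neighbors. The choice of operators is therefore governed by the cost of this comparison. For a *decomposable* criterion, the natural measure of cost is the number of local terms that must be evaluated from the data.

When the criterion is also *score equivalent*, the search can move among equivalence classes of structures. Chickering (2002a) defines six operators for this purpose and calls the resulting search space *E-space*. One of these operators can alter edges throughout the graph that represents a class, yet he shows that each can be scored with at most four terms. In each case, the proof finds a member of the class in which the operator changes one or two parent sets.

This result has a natural converse question. Suppose that we know nothing about two classes except that the difference between their scores can be computed from $k$ terms. The terms need not correspond to parent sets in any member of either class, and they may be combined in any way. Must the two classes be close to each other? The answer tells us whether there are locally scored operators that remain to be discovered.

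Our main contribution is to answer this question up to a constant factor. Changes to single parent sets do not account for all local scoring: there are classes over $2m+1$ nodes that can be compared with two terms, but that are $m$ such changes apart. The missing operator inserts or deletes a common parent of an entire clique. Once it is included, every $k$-term move is a sequence of at most $5k$ two-term operators. We use this result to show that E-space itself accounts for all local scoring when the number of parents is bounded. For unbounded parent sets, we prove a corresponding result for formulas of the particular shape used in E-space.

The remaining sections are arranged as follows. In Section 2, we fix notation and discuss earlier work. In Section 3, we define the two-term operators. In Section 4, we state our results, and in Section 5 we discuss what they leave open. The appendix contains the proofs.

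## 2. Background

### 2.1 Equivalence Classes and Scoring Criteria

All directed acyclic graphs (DAGs) are defined over a set $V$ of $n$ nodes. We write $\Pi_x^{\mathcal G}$, or $\Pi_x$, for the parents of $x$ in $\mathcal G$, and we abbreviate $A\cup\{x\}$ and $A\setminus\{x\}$ as $A^{+x}$ and $A^{-x}$. Two DAGs are *equivalent* if they impose the same independence constraints. A *v-structure* is a pair of edges $x\to z\leftarrow y$ with $x$ and $y$ not adjacent.

An edge is *compelled* if it appears in every equivalent DAG, and is *reversible* otherwise. The *completed PDAG* of a class shows the compelled edges as directed and the reversible edges as undirected. An edge $x\to y$ is *covered* if $\Pi_y=\Pi_x^{+x}$. Reversing a covered edge yields an equivalent DAG (Chickering, 1995).

By a *criterion* we always mean a function
$$S(\mathcal G)=\sum_{x\in V}s(x,\Pi_x^{\mathcal G})$$
that is constant on equivalence classes. We call $s(x,A)$, where $x\notin A$, a *term* for the node $x$.

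The E-space operators act on a completed PDAG. InsertU, DeleteU, InsertD and DeleteD insert or delete an undirected or a directed edge. ReverseD reverses a directed edge. MakeV replaces $x-z-y$, where $x$ and $y$ are not adjacent, by $x\to z\leftarrow y$. An operator is valid if the edited graph has a *consistent extension*, which is a DAG with the same adjacencies and v-structures that contains all of its directed edges. The result is the class of that DAG. An inserted edge must also be directed exactly when it is compelled in the result.

A *single-edge move* inserts or deletes one edge in some member of a class, keeping the graph acyclic. These are the moves of greedy equivalence search (Chickering, 2002b). Not all of them are E-space operators.

### 2.2 Previous Work

Chickering (1995) shows that equivalent DAGs are joined by covered edge reversals. Meek (1997) conjectured that whenever one model is included in another, the two are joined by covered reversals and edge insertions. Kočka, Bouckaert and Studený (2001) prove this for one extra edge, and Chickering (2002b) proves it in general. Studený (2005, Chapter 8) shows that inclusion holds exactly when the difference in score is a sum of edge-insertion scores with *positive* coefficients. These are the closest earlier results to ours, and they settle our question for formulas of that one-signed kind.

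Other researchers have studied moves through vector representations of the classes. Linusson, Restadh and Solus (2023) obtain operators from the edges of a polytope, and observe that some of them do not come from a single edge change in any member DAG. Johnson and Semnani (2025) study the moves that leave the vector unchanged. For undirected decomposable models, Green and Thomas (2013) connect or disconnect two cliques in one locally scored step. The block operators of Section 3 are an analogue of their move for DAGs.

The completeness proof for E-space passes through the graph with no edges, so it uses at least one operator for each edge of either network. Taeb, Guo and Henckel (2025) propose the least number of single-edge moves as a *model-oriented distance* between classes. They and Kang et al. (2026) derive bounds on this distance and compute it by search. We know of no earlier polynomial-time approximation for it, with a ratio independent of $n$, that covers all networks with a bounded number of parents.

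### 2.3 General Notation and Results

Let $\delta_A$ be the unit vector indexed by $A\subseteq V$. For any directed graph without self-loops, let
$$u_{\mathcal G}=\sum_{x\in V}\bigl(\delta_{\Pi_x^{+x}}-\delta_{\Pi_x}\bigr).$$
Up to a sign and an additive constant, this is Studený's *standard imset*.

**Theorem 1** [Verma and Pearl, 1990; Studený, 2005] *For DAGs $\mathcal G$ and $\mathcal H$, the following conditions coincide: (1) they are equivalent, (2) they have the same adjacencies and v-structures, and (3) $u_{\mathcal G}=u_{\mathcal H}$.*

In particular, equivalent DAGs induce equivalent DAGs on every subset of the nodes.

**Proposition 2** [Studený, 2005] *Terms $s$ define a criterion if and only if there is a set function $f$ with $s(x,A)=f(A^{+x})-f(A)$. In this case $S(\mathcal G)=\langle f,u_{\mathcal G}\rangle$.*

**Proof:** The "if" part follows from Theorem 1. Conversely, invariance under covered reversals gives $s(x,A)+s(y,A^{+x})=s(y,A)+s(x,A^{+y})$. Thus $f(\{a_1,\dots,a_r\})=\sum_i s(a_i,\{a_1,\dots,a_{i-1}\})$ does not depend on the order of the elements. □

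**Definition 3** *A set $T$ of terms* determines *the move from $\mathcal G$ to $\mathcal H$ if any two criteria that agree on $T$ give the same value of $S(\mathcal H)-S(\mathcal G)$. The* scoring cost *$\kappa(\mathcal G,\mathcal H)$ is the least size of such a set.*

As in Chickering (2002a), we require a method of scoring to work for every criterion. The definition allows arbitrary processing of the terms. It also covers algorithms that choose terms adaptively: by linearity, the terms that such an algorithm inspects when $s\equiv0$ determine the move.

## 3. Two-Term Operators

In this section, we define the operators from which all locally scored moves are built.

**Definition 4** *A non-empty set $W$ is a* block *with* base *$B$ in a DAG if it can be listed as $w_1,\dots,w_r$ so that $\Pi_{w_i}=B\cup\{w_1,\dots,w_{i-1}\}$ for every $i$.*

Each edge $w_i\to w_{i+1}$ is covered, so a block can be put in any order without leaving the equivalence class. To apply an operator of Table 1, we choose any member of the current class and make the stated change. The result must be acyclic.

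| Operator | Change to the member DAG | Change in score |
|---|---|---|
| SetParents | Replace the parents of $y$ by any set $B$ | $s(y,B)-s(y,\Pi_y)$ |
| InsertBlock | Change the base of a block $W$ from $B$ to $B^{+x}$ | $s(x,B\cup W)-s(x,B)$ |
| DeleteBlock | Change the base of a block $W$ from $B^{+x}$ to $B$ | $s(x,B)-s(x,B\cup W)$ |

Table 1: The two-term operators. In the last two rows, $x\notin B\cup W$.

**Proposition 5** *The changes in score in Table 1 hold for every criterion.*

**Proof:** The first row is immediate. By Proposition 2, the terms of a block with base $B$ sum to $f(B\cup W)-f(B)$. InsertBlock therefore adds
$$f(B^{+x}\cup W)-f(B^{+x})-f(B\cup W)+f(B)=s(x,B\cup W)-s(x,B).$$
DeleteBlock is its inverse. □

A block operator changes the parents of every node in $W$, but it is scored at $x$, whose parents do not change. The set $B$ may contain descendants of $x$, so the two terms need not occur in the score of any member of either class.

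## 4. Characterizing Locally Scored Moves

We now state our results. Let $\rho(\mathcal G,\mathcal H)$ be the least number of two-term operators that take the class of $\mathcal G$ to the class of $\mathcal H$.

**Theorem 6** *For any two DAGs,*
$$\tfrac12\,\kappa(\mathcal G,\mathcal H)\;\le\;\rho(\mathcal G,\mathcal H)\;\le\;5\,\kappa(\mathcal G,\mathcal H).$$
*If $\mathcal G$ and $\mathcal H$ have at most $d$ parents per node, then the upper bound holds with a sequence in which every DAG has this property.*

The idea of the proof is to regard a term $s(x,A)$ as the edge between $A$ and $A^{+x}$ in the cube of subsets of $V$. A short formula for the change in score lets us join the terms of $\mathcal G$ and $\mathcal H$ into closed walks using few extra edges. We then carry a block around each walk. Crossing a term of $\mathcal H$ absorbs a node into the block, and crossing a term of $\mathcal G$ releases one. Neither step changes the class, so all of the cost can be charged to the extra edges.

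The best way of joining the terms can be found efficiently.

**Corollary 7** *In time $O(n^3)$ we can compute a number $\lambda$ such that $\kappa\le\lambda\le3\kappa$ and $\lambda/2\le\rho\le3\lambda$. If both DAGs have at most $d$ parents per node, their model-oriented distance lies between $\lambda/2$ and $3d\lambda$. Sequences within these upper bounds can be constructed in polynomial time.*

Both kinds of operator are needed in Theorem 6, even for moves that cost two terms.

**Theorem 8** *For every $m\ge1$, (1) there are DAGs over $2m+1$ nodes with $\kappa\le2$ whose classes are not joined by fewer than $m$ SetParents operators, and (2) there are DAGs over $m+1$ nodes with $\kappa\le2$ whose classes are not joined by fewer than $m$ block operators.*

Each E-space operator inserts, deletes or reverses one edge in some member DAG (Chickering, 2002a, Appendix A), and so amounts to at most two SetParents operators. Part (1) therefore shows that a two-term move can be arbitrarily long in E-space. The next result shows that this requires large parent sets.

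**Theorem 9** *There is an absolute constant $C$ with the following property. If $\mathcal G$ and $\mathcal H$ have at most $d\ge1$ parents per node, then the least number of E-space operators that take the class of $\mathcal G$ to that of $\mathcal H$ lies between $\kappa/4$ and $Cd\kappa$. For every $d$ and every even $k$, some such pair has $\kappa\le k$ and requires at least $kd/2$ operators.*

The theorem places no restriction on the number of children or on the size of the undirected components. For fixed $d$, it says that distance in E-space and scoring cost agree up to a constant factor.

The formulas for the E-space operators have a special shape. Each is a signed sum of one or two *edge terms*
$$\Delta(x,y\mid A)=s(y,A^{+x})-s(y,A)=f(A^{+x+y})-f(A^{+x})-f(A^{+y})+f(A),$$
where $x$ and $y$ are distinct nodes outside $A$. We extend Definition 3 to sets of edge terms in the obvious way. A sequence of $k$ single-edge moves is determined by $k$ edge terms. The converse holds with a quadratic loss, and needs no bound on the number of parents.

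**Theorem 10** *If $k$ edge terms determine the move from $\mathcal G$ to $\mathcal H$, then $\mathcal G$ can be transformed into $\mathcal H$ through DAGs by covered edge reversals and at most $8k^2$ edge insertions and deletions.*

This is a counterpart of Meek's conjecture for coefficients of arbitrary sign.

## 5. Discussion

We have shown that the cost of scoring a move is, within a constant factor, its length in one explicit search space. A new locally scored operator may still help a greedy algorithm, because it can pass over states with low scores. It will, however, always be a short sequence of the operators in Table 1. We have not tested whether the block operators improve search in practice.

Two questions remain. We do not know the best constant in Theorem 6. More importantly, we do not know whether the bound in Theorem 10 can be made linear in $k$. If it can, then the model-oriented distance is within a constant factor of the number of edge terms needed to compare two models.

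## Appendix A. Detailed Proofs

Section A.1 collects definitions and preliminary results. In Sections A.2 and A.3, we prove Theorem 6 and Corollary 7. Sections A.4, A.5 and A.6 contain the proofs of Theorems 8, 9 and 10, respectively.

### A.1 Definitions and Preliminary Results

The following facts are Propositions 18 and 19 and Lemmas 20, 21 and 30 of Chickering (2002a). We call a parent compelled or reversible according to its edge.

**Lemma 11** *In any DAG:*

1. *If $x\to y$ is compelled, then so is every edge between $y$ and another node not adjacent to $x$.*
2. *If $x\to y$ and $y\to z$ are compelled, then so is any edge $x\to z$.*
3. *If two edges of a triangle are reversible, then so is the third.*
4. *The endpoints of a reversible edge have the same compelled parents.*
5. *For any clique of reversible edges and any order of its nodes, there is an equivalent DAG in which the reversible parents of each of these nodes are exactly its predecessors in that order.*

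The next lemma uses the cluster inequalities of Jaakkola et al. (2010).

**Lemma 12** *If $\mathcal F$ is a directed graph and $u_{\mathcal F}=u_{\mathcal G}$ for a DAG $\mathcal G$, then $\mathcal F$ is a DAG equivalent to $\mathcal G$.*

**Proof:** For non-empty $X\subseteq V$, let $f_X(A)$ be 1 if $A$ meets $X$, and 0 otherwise. Then $\langle f_X,u_{\mathcal F}\rangle$ counts the nodes of $X$ that have no parent in $X$. A graph is acyclic exactly when all of these counts are positive. Thus $\mathcal F$ is acyclic, and Theorem 1 applies. □

Fix DAGs $\mathcal G$ and $\mathcal H$. For each node $x$, we define two *arcs* in the cube of subsets of $V$, each running from its *tail* to its *head*:
$$x^{\uparrow}:\ \Pi_x^{\mathcal H}\longrightarrow(\Pi_x^{\mathcal H})^{+x},\qquad x^{\downarrow}:\ (\Pi_x^{\mathcal G})^{+x}\longrightarrow\Pi_x^{\mathcal G}.$$
Summing over the $2n$ arcs gives
$$\sum_\alpha\bigl(\delta_{\mathrm{head}(\alpha)}-\delta_{\mathrm{tail}(\alpha)}\bigr)=u_{\mathcal H}-u_{\mathcal G}.\tag{1}$$

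A *routing* is a permutation $\pi$ of the arcs. For each arc $\alpha$, it has a *jump* from the head of $\alpha$ to the tail of $\pi(\alpha)$. Each cycle of $\pi$ thus gives a closed tour of alternating arcs and jumps.

An arc or jump *flips* $y$ if exactly one of its two ends contains $y$. Let $e_y$ be the number of jumps that flip $y$, and define
$$|\pi|=\sum_y e_y,\qquad D(\pi)=\{y:e_y>0\}.$$
Every tour flips $y$ an even number of times, and the only arcs that flip $y$ are $y^\uparrow$ and $y^\downarrow$. Hence $e_y$ is even, and $|D(\pi)|\le|\pi|/2$.

### A.2 From Terms to Routings

**Lemma 13** *There is a routing with $|\pi|\le3\kappa$ and $|D(\pi)|\le\kappa/2$.*

**Proof:** Let $T$ be a smallest set that determines the move, and let $k_y$ be the number of its terms for $y$. We first note that $k_y\ne1$. Adding a constant to all terms for $y$ produces another criterion with the same score differences, so a single term for $y$ could be dropped from $T$. It therefore suffices to find a routing with $e_y\le3k_y$ for all $y$.

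Regard $T$ as a set of undirected edges of the cube, and call any union of connected components of this graph a *cell*. If $f$ is the indicator function of a cell, then all terms in $T$ vanish, so $\langle f,u_{\mathcal H}-u_{\mathcal G}\rangle=0$. By Equation 1, every cell contains equally many heads and tails of arcs.

Consider a routing together with a partition of the cube into non-empty cells, such that both ends of each jump lie in one cell. Its *incidence graph* is the bipartite multigraph that has a vertex for each tour, a vertex for each cell, and an edge for each jump, joining its tour to its cell. The identity routing with a single cell has a star as its incidence graph. Among all choices whose incidence graph is a forest, take one with the most cells.

Fix $y$, and call a cell of the partition *marked* if it contains an edge of $T$ that is a term for $y$. We claim that an unmarked cell $X$ contains either zero or at least four jumps that flip $y$.

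Split $X$ into the sets $X_0$ that omit $y$ and the sets $X_1$ that contain $y$. Both parts are cells, so each contains equally many heads and tails. Thus equally many jumps go from $X_0$ to $X_1$ as from $X_1$ to $X_0$. Suppose that there is exactly one in each direction. They belong to different tours, because a forest has no parallel edges. Exchanging their destinations merges these two tours and leaves no jump between $X_0$ and $X_1$. We can then replace $X$ by $X_0$ and $X_1$ in the partition.

The new incidence graph is still a forest. Indeed, removing the vertex $X$ leaves its neighbors in distinct trees. We identify two of these neighbors, join both $X_0$ and $X_1$ to the merged vertex, and join each other neighbor to just one of $X_0$ and $X_1$. This contradicts the choice of the partition and proves the claim.

Now suppose that $e_y>0$, and consider the subforest formed by the jumps that flip $y$. Let it touch $c$ tours, $m$ marked cells and $m'$ unmarked cells. By the claim, $e_y\ge m+4m'$. A tour has even degree in the subforest unless it contains $y^\uparrow$ or $y^\downarrow$, so $e_y\ge2c-2$. Therefore
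$$e_y\le c+m+m'-1\le\frac{e_y}{2}+m+\frac{e_y-m}{4},$$
which gives $e_y\le3m\le3k_y$. □

### A.3 From Routings to Operators

**Lemma 14** *Any routing $\pi$ yields a sequence of at most $|\pi|+4|D(\pi)|$ two-term operators between the classes of $\mathcal G$ and $\mathcal H$. If both DAGs have at most $d$ parents per node, then so does every DAG in the sequence, and each operator either inserts or deletes at most $d$ edges.*

**Proof:** Write $D=D(\pi)$. Obtain $\mathcal G_0$ and $\mathcal H_0$ by deleting all edges into nodes of $D$, at a total cost of at most $2|D|$ SetParents operators. Because the operators can be inverted, it suffices to transform $\mathcal H_0$ into $\mathcal G_0$.

Replace each jump by a shortest path in the cube that first removes elements and then adds elements. The tours become closed walks. Exactly $|\pi|+2|D|$ steps of these walks flip a member of $D$. A node $x\notin D$ is flipped only by $x^\uparrow$ and $x^\downarrow$, which must therefore lie on the same walk.

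We process the walks one at a time. Let $R$ be the set of nodes outside $D$ whose arcs lie on the current walk, and skip the walk if $R$ is empty. We will change the parents of each $x\in R$ from $\Pi_x^{\mathcal H}$ to $\Pi_x^{\mathcal G}$, leaving all other parent sets fixed.

Let $x_0$ be the first member of $R$ in a topological order of $\mathcal H$. Start the walk at the tail of $x_0^\uparrow$, and let $A_0,A_1,\dots,A_L=A_0$ be the sets visited. Because $A_0\cap R=\emptyset$, the walk crosses $x^\uparrow$ before $x^\downarrow$ for every $x\in R$. After step $t$, we maintain a DAG with the following properties:

- The members of $R$ that have not yet entered the visited set have their parents from $\mathcal H$.
- The members of $R$ that have entered and left it have their parents from $\mathcal G$.
- The set $A_t\cap R$ is empty or is a block with base $A_t\setminus R$.

These hold for $t=0$. There are three kinds of step from $A_t$ to $A_{t+1}$.

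*The step is $x^\uparrow$ with $x\in R$.* The parents of $x$ are $\Pi_x^{\mathcal H}=A_t$, so $x$ already extends the block. We make no change.

*The step is $x^\downarrow$ with $x\in R$.* We reorder the block so that $x$ is last, which does not change the class. The parents of $x$ become $A_t^{-x}=\Pi_x^{\mathcal G}$.

*The step flips some $y\in D$.* If the block is non-empty, we add $y$ to its base or remove $y$ from its base with one operator. No cycle is created, because $y$ has no parents.

At the end of the walk, every member of $R$ has its parents from $\mathcal G$. After all of the walks we have reached $\mathcal G_0$, using at most $|\pi|+2|D|$ block operators.

If both DAGs have at most $d$ parents per node, then every visited set has at most $d+1$ elements. A node of the block thus has at most $d$ parents, and the block has at most $d$ nodes whenever its base changes. □

**Proof of Theorem 6:** By Proposition 5, a sequence of $\rho$ operators is determined by at most $2\rho$ terms. Lemmas 13 and 14 give $\rho\le3\kappa+4(\kappa/2)$, together with the bound on the number of parents. □

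**Proof of Corollary 7:** Let $\lambda$ be the minimum of $|\pi|$. Finding it is an assignment problem on $2n$ arcs, whose costs are sizes of symmetric differences, so it takes time $O(n^3)$. Lemma 13 gives $\lambda\le3\kappa$. The increments of any $f$ sum to zero around the closed walks of Lemma 14, so the at most $\lambda$ terms along the jumps determine the move. Hence $\kappa\le\lambda$.

Lemma 14 constructs a sequence of at most $3\lambda$ operators. Under the bound on parents, each can be carried out by at most $d$ single-edge moves.

Finally, a sequence of $\rho$ operators expresses $u_{\mathcal G}-u_{\mathcal H}$ as a sum of $\delta_{\mathrm{head}}-\delta_{\mathrm{tail}}$ over $2\rho$ directed edges of the cube. By Equation 1, these edges and the arcs form a multigraph with equal in-degree and out-degree at every vertex. Decompose it into closed walks, and map each arc to the next arc on its walk. This routing has $|\pi|\le2\rho$. Because single-edge moves are SetParents operators, $\lambda/2$ is also a lower bound on the model-oriented distance. □

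### A.4 Necessity of the Operators

**Proof of Theorem 8:** (1) The nodes are $x$ and two sets $B$ and $W$, each of size $m$. In $\mathcal G$, the node $x$ has no parents, each member of $B$ has the single parent $x$, and $W$ is a block with base $B^{+x}$. Obtain $\mathcal H$ by changing the base to $B$. By Proposition 5, $\kappa\le2$.

Consider a sequence of SetParents operators from the class of $\mathcal G$ to that of $\mathcal H$. We may assume that some $w\in W$ is never operated on, because otherwise there are already $m$ operators. Let $B_0$ be the set of members of $B$ that are never operated on. It suffices to show that at least $|B_0|$ operators are applied to $x$. At least one is needed to remove the adjacency between $x$ and $w$, so assume that $|B_0|\ge2$.

Restrict every DAG in the sequence to $B_0\cup\{x,w\}$. The class of the restriction changes only when an operator is applied to $x$. The class induced on $B_0^{+w}$ never changes, so the members of $B_0$ are always pairwise non-adjacent parents of $w$.

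Initially, every member of $B_0$ is a child of $x$. Passing to an equivalent DAG turns at most one of the children of $x$ in $B_0$ into a parent, because two would form a new v-structure. An operator applied to $x$ does not change the children of $x$. Thus, when the $j$th such operator is applied, $x$ has at least $|B_0|-j$ children in $B_0$. For $j<|B_0|$, the node $w$ is therefore a descendant of $x$, and the operator cannot remove the edge between them.

(2) Let $\mathcal G$ have no edges, and obtain $\mathcal H$ by making all of the other $m$ nodes parents of $y$. Then $\kappa\le2$. A block operator changes only adjacencies of the node $x$ named in Table 1. Given a sequence of block operators, let $B_0$ be the set of nodes other than $y$ that never play this role. They remain pairwise non-adjacent, so a block contains at most one of them. At least $|B_0|$ operators with $x=y$ are therefore needed, in addition to at least $m-|B_0|$ others. □

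### A.5 Simulating the Operators in E-Space

We first identify some single-edge moves that are E-space operators.

**Lemma 15** *Let the DAG $\mathcal F'$ be obtained from $\mathcal F$ by inserting $x\to y$.*

1. *Suppose that every parent of $y$ in $\mathcal F$ is compelled or is adjacent to $x$. Then one E-space operator takes the class of $\mathcal F$ to that of $\mathcal F'$.*
2. *Suppose that $x\to c$ and $y\to c$ are compelled in $\mathcal F'$ for every common child $c$ of $x$ and $y$. Then one E-space operator takes the class of $\mathcal F'$ to that of $\mathcal F$.*

**Proof:** (1) Add $x\to y$ to the completed PDAG of $\mathcal F$. All directed edges agree with $\mathcal F'$. Each v-structure of $\mathcal F'$ either belongs to $\mathcal F$ or uses $x\to y$, and in both cases its edges are directed in the edited graph. Thus $\mathcal F'$ is a consistent extension. If $x\to y$ is compelled in $\mathcal F'$, this is an InsertD operator. Otherwise $x\to y$ lies in no v-structure, and the same argument applies to InsertU.

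(2) Delete the edge from the completed PDAG of $\mathcal F'$. Each v-structure of $\mathcal F$ either belongs to $\mathcal F'$ or has the form $x\to c\leftarrow y$. Its edges are therefore directed, and $\mathcal F$ is a consistent extension. □

Next we show how to detach and attach a node that has no children. If $z$ is isolated in $\mathcal F$, let $\mathcal F(P)$ be the DAG obtained by giving $z$ the parents $P$. By Theorem 1, its class depends only on $P$ and the class of $\mathcal F$, and edges compelled in $\mathcal F$ remain compelled in $\mathcal F(P)$.

**Lemma 16** *If $\mathcal F(P)$ has at most $d$ parents per node, then the classes of $\mathcal F$ and $\mathcal F(P)$ are joined in each direction by at most $3d+5$ E-space operators.*

**Proof:** By Lemma 15(2), any edge into a childless node can be deleted. By Lemma 15(1), if $P$ is a clique then its edges into $z$ can be inserted one at a time. It remains to reach $\mathcal F(P)$ when $P$ is not a clique. We use the following observation.

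(∗) *If $a,b\in Q$ are not adjacent, and $t\in Q$ is not a common child of $a$ and $b$, then $t\to z$ is compelled in $\mathcal F(Q)$.*

To see this, suppose that an equivalent DAG contains $z\to t$. Then $t\to z$ lies in no v-structure, so $t$ is distinct from and adjacent to both $a$ and $b$. The equivalent DAG contains $a\to z\leftarrow b$, and hence $a\to t\leftarrow b$ by acyclicity. This v-structure must also be in $\mathcal F$, a contradiction.

Let $b$ be the last member of $P$, in a topological order, that is not adjacent to some other member $a$ of $P$. Any common child of $a$ and $b$ in $P$ is adjacent to all other members of $P$. By (∗) and Lemma 15(1), we can therefore pass from $\mathcal F(\{a,b\})$ to $\mathcal F(P)$ with at most $d-2$ insertions. We reach $\mathcal F(\{a,b\})$ in one of two ways.

First suppose that one of the two nodes, say $a$, has a compelled parent in $\mathcal F$. We insert $a\to z$, which is compelled by Lemma 11(1), and then insert $b\to z$.

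Otherwise, let $K$ be the set of nodes other than $z$ that have no compelled parent in $\mathcal F$. By Lemma 11(4), $K$ contains the parents of all of its members. It is not a clique, because it contains $a$ and $b$. List $K$ in topological order, and let $q$ be the first node whose parent set $Z$ omits some predecessor $p$. The predecessors of $q$ form a block with empty base. After reordering this block, we may assume that $\Pi_p=\Pi_q=Z$.

Because $Z^{+p}$ is a clique, we reach $\mathcal F(Z^{+p})$ with at most $d+1$ insertions. We then insert $z\to q$. This creates no cycle, because the ancestors of $z$ are the members of $Z^{+p}$, and Lemma 15(1) applies. Now $p\to z$ is covered, and after its reversal $z\to q$ is covered, so the completed PDAG contains $p-z-q$. The DAG $\mathcal F(Z^{+p+q})$ differs from the current one only in the direction of $z\to q$, and has the same v-structures together with $p\to z\leftarrow q$. One MakeV operator therefore reaches its class.

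No member of $K$ is a common child of $p$ and $q$, because it would have compelled parents. By (∗), we can insert $a\to z$ and $b\to z$ if they are missing. We then delete the other edges into $z$, of which there are at most $d+2$. The total is at most $(d+1)+2+2+(d+2)+(d-2)=3d+5$. □

**Lemma 17** *A two-term operator between DAGs with at most $d\ge1$ parents per node can be simulated by $O(d)$ E-space operators.*

**Proof:** Let the operator take $\mathcal F$ to $\mathcal F'$. It changes the base of a block $W$ from $B$ to $B'$, where $|W|=1$ for SetParents, and it alters at most $2d$ edges. The union of the two DAGs is acyclic. For a block operator, one DAG contains the other. For SetParents, a simple cycle enters the changed node at most once, and so would lie in one of the two DAGs.

*Freeing four nodes.* Take the last four nodes in a topological order of the union, or all nodes if $n\le4$. Using Lemma 16, we isolate them, starting with the last. At the end of the simulation, we reattach them in order with their parents from $\mathcal F'$. These steps use $O(d)$ operators, and nothing more is needed if the freed nodes include all of $W$. Otherwise, the rest of $W$ is still a block with bases $B$ and $B'$. We may thus assume that $\mathcal F$ and $\mathcal F'$ share four isolated nodes $h_1,\dots,h_4$ outside $W=\{w_1,\dots,w_r\}$.

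*Choosing a member.* Let $t_1,\dots,t_m$ be the reversible parents of $w_1$ in $\mathcal F$. They are pairwise adjacent, because otherwise two would form a v-structure. Together with $W$ they form a clique in which all edges at $w_1$ are reversible. By Lemma 11(3)–(5), there is an equivalent DAG in which
$$t_1,\dots,t_m,w_1,\dots,w_r\tag{2}$$
is a block whose base consists of compelled parents. The members of $W$ have the same parents in this DAG as in $\mathcal F$. Changing the base of $W$ to $B'$ in this DAG gives a graph with vector $u_{\mathcal F'}$, which by Lemma 12 is a DAG equivalent to $\mathcal F'$. We replace $\mathcal F$ and $\mathcal F'$ by this new pair. Their union is again acyclic, so no cycle arises in the steps below.

*Pinning a node.* Using Lemma 16, we give both $h_3$ and $h_4$ the parents $\{h_1,h_2\}$. Say that a node $y$ is *pinned* if it is the only child of one of $h_3,h_4$ and is not a child of the other. Two applications of Lemma 11(1) show that every edge at a pinned node is compelled. This has three consequences.

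First, any edge into a pinned node $y$ that creates no cycle can be inserted, by Lemma 15(1).

Second, any edge $x\to y$, including the pinning edge, can be deleted. For a common child $c$, the edge $y\to c$ is compelled, and so is $x\to c$ by Lemma 11(2). Thus Lemma 15(2) applies.

Third, suppose that $y\to v$ and that no parent of $v$ is a child of $y$. Every other parent of $v$ is either non-adjacent to $y$ or a parent of $y$. By Lemma 11(1)–(2), all edges into $v$ are compelled. Thus $v$ can be pinned by one insertion, provided that $h_3$ or $h_4$ is free.

*Changing the base.* All edges into the first node of list (2) are compelled, so we can pin it. We proceed along the list, using $h_3$ and $h_4$ alternately, and release each node after pinning its successor. The third consequence applies at each step, because the other parents of the successor are the parents of the current node in $\mathcal F$. When $w_i$ is the only pinned node, we change its parents to those in $\mathcal F'$. Finally, we release $w_r$ and delete the four edges into $h_3$ and $h_4$. The list has at most $d+1$ nodes, so we use $O(d)$ operators. □

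**Proof of Theorem 9:** The upper bound follows from Theorem 6 and Lemma 17. The lower bound holds because each E-space operator is determined by at most four terms (Chickering, 2002a, Table 2). For the last statement, let $\mathcal G$ have no edges, and let $\mathcal H$ consist of $k/2$ disjoint copies of a node with $d$ parents. Then $\kappa\le k$, while each E-space operator adds at most one of the $kd/2$ edges. □

### A.6 Moves Determined by Edge Terms

We sort a topological order of $\mathcal G$ into one of $\mathcal H$, making each edge covered before we reverse it. The idea of working backward from the sinks of one DAG is taken from Kočka et al. (2001) and Chickering (2002b). The main work is to bound the number of insertions and deletions.

**Proof of Theorem 10:** Let $D$ be the set of nodes that occur as $x$ or $y$ in the given terms $\Delta(x,y\mid A)$, so that $|D|\le2k$. Let $k_{xy}$ be the number of given terms for the unordered pair $\{x,y\}$. If all of the given terms vanish for a function $f$, then comparison with the zero criterion shows that $\langle f,u_{\mathcal G}\rangle=\langle f,u_{\mathcal H}\rangle$.

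Suppose that $X\subseteq V$ contains at most one node of $D$. The given terms vanish whenever $f(A)$ depends only on $A\cap X$. For such an $f$, the score of a DAG equals the score of its induced subgraph on $X$. By Theorem 1, we conclude:

(∗∗) *$\mathcal G$ and $\mathcal H$ induce equivalent DAGs on every set that contains at most one node of $D$.*

In particular, their adjacencies differ only within $D$.

*The transformation.* Fix topological orders $<_{\mathcal G}$ and $<_{\mathcal H}$. We maintain a list of the nodes, initially in the order $<_{\mathcal G}$, and a DAG whose edges follow the list, initially $\mathcal G$. Take the nodes in decreasing order of $<_{\mathcal H}$. Move each to the right, by swaps of consecutive nodes, until it follows every node not yet taken. When $v$ moves past $w$, and $p$ is any node ahead of both in the list, we have
$$p,v<_{\mathcal G}w\qquad\text{and}\qquad p,w<_{\mathcal H}v.\tag{3}$$

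Before swapping two nodes that are joined by an edge, we make the following changes.

- If both are in $D$, we delete the edge.
- If they are $y\in D$ and $q\notin D$, then for each $x\in D$ ahead of them, we make $x$ adjacent to $y$ exactly when $x$ is adjacent to $q$. We call this a *demand* on $\{x,y\}$.

When the list is sorted, we set the adjacencies within $D$ to those of $\mathcal H$. No other adjacency has changed, so the result is $\mathcal H$.

Every edge $v\to w$ that is reversed by a swap is covered. To see this, let $p$ be ahead of both nodes. If two of $p,v,w$ are in $D$, then one of these is $p$, and the demand ensures that $p$ is adjacent to both of $v,w$ or to neither. Otherwise, (∗∗) applies to the three nodes. By (3), if $p$ is adjacent only to $w$, then $p\to w\leftarrow v$ is a v-structure of $\mathcal G$ but not of $\mathcal H$. If $p$ is adjacent only to $v$, then $p\to v\leftarrow w$ is a v-structure of $\mathcal H$ but not of $\mathcal G$. Both cases contradict (∗∗).

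*Counting the changes.* Fix $x,y\in D$ with $x<_{\mathcal G}y$. By (3), no node moves past $x$ while $y$ is ahead of it. The demands on $\{x,y\}$ therefore form two consecutive runs, either of which may be empty. In the first run, nodes outside $D$ move past $y$, before either $x$ or $y$ is taken. In the second run, whichever of $x$ and $y$ is taken first moves past nodes outside $D$. If $x$ and $y$ are swapped with each other, this happens between the runs. We show that within each run the demanded value changes at most $k_{xy}$ times.

Let $q_1,\dots,q_r$ be the nodes that cause the demands of the first run, in order. Each is adjacent to $y$, and by (3),
$$x,q_1,\dots,q_r<_{\mathcal G}y\qquad\text{and}\qquad x,y<_{\mathcal H}q_r<_{\mathcal H}\cdots<_{\mathcal H}q_1.\tag{4}$$
The $q_j$ are pairwise adjacent, because otherwise two of them would form a v-structure at $y$ in $\mathcal G$ but not in $\mathcal H$, contrary to (∗∗). Let $a_j$ be 1 if $x$ is adjacent to $q_j$, and 0 otherwise. For $1\le i<r$, define
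$$f_i(A)=\begin{cases}1&\text{if }x,y,q_{i+1}\in A\text{ and }q_1,\dots,q_i\notin A,\\0&\text{otherwise.}\end{cases}$$
Only the nodes $x,y,q_1,\dots,q_{i+1}$ can have non-zero terms under $f_i$.

In $\mathcal G$, the node $y$ is the last of these, so only its term could be non-zero. That term vanishes, because $q_1$ is a parent of $y$.

In $\mathcal H$, the terms for $x$ and $y$ vanish, because both precede $q_{i+1}$. The term for $q_{i+1}$ is $a_{i+1}$, and the term for $q_i$ is $-a_i$. The terms for $q_j$ with $j<i$ vanish, because $q_i$ is a parent of $q_j$. Hence
$$\langle f_i,u_{\mathcal H}-u_{\mathcal G}\rangle=a_{i+1}-a_i.$$

If $a_{i+1}\ne a_i$, then some given edge term is non-zero under $f_i$. The only nodes of $D$ on which $f_i$ depends are $x$ and $y$, so this term has the form $\Delta(x,y\mid A)=f_i(A^{+x+y})$. It follows that $q_{i+1}$ is the first of $q_1,\dots,q_r$ that belongs to $A$. Different values of $i$ thus require different terms, and there are at most $k_{xy}$ such values.

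For the second run, rename the pair so that $y$ is the moving node, and list the nodes that cause the demands in reverse. By (3), condition (4) then holds with $\mathcal G$ and $\mathcal H$ exchanged, and the same argument applies.

Apart from these changes, the adjacency of $x$ and $y$ can change only at the first demand of each run, at their own swap, and at the end. It therefore changes at most $2k_{xy}+4$ times. Summing over the pairs in $D$, the number of insertions and deletions is at most
$$2k+4\binom{2k}{2}\le8k^2.\qquad\square$$
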